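# Weights Without Noise: On the Membership Leakage of Weighted Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted empirical risk minimization (WERM) was proposed by Kaplan et al. as a baseline defense against membership inference. It uses one weight to divide leakage between training data and reference data. Its privacy guarantee is proved for noisy training, yet the defense is run without noise. We determine what the weight does on its own, for exact minimization of the 0-1 loss over a class of bounded VC dimension. First, we show that the proposed configuration rule is correct, with its exact constant, on every distribution whose leakage is not too small. Second, we determine the worst-case advantage of a fully informed white-box attacker, up to logarithms, for every weight and all dataset sizes exceeding the dimension. It is the sum of three terms. One is the guarantee for noisy training, with the noise supplied by sampling. The second is a floor that no positive weight removes. The third appears abruptly when the records of a dataset become heavier than those of the other. Subsampling attains the first term without the other two.

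## 1 Introduction

A model is often trained on records whose owners were promised different levels of privacy. Kaplan et al. [1] study a training dataset of size $N_T$ and a reference dataset of size $N_R$, drawn from one distribution. Their defense, WERM, minimizes $(1-w)$ times the training risk plus $w$ times the reference risk. They show that WERM trained with DP-SGD has differential privacy parameters of order

$$\epsilon_T=\epsilon_0\frac{1-w}{N_T},\qquad \epsilon_R=\epsilon_0\frac{w}{N_R},\tag{1}$$

where $\epsilon_0$ is set by the noise. Its utility is governed by the effective sample size $N_{\rm eff}=[(1-w)^2/N_T+w^2/N_R]^{-1}$.

The experiments in [1] add no noise. The justification is that $\epsilon_T/\epsilon_R$ does not involve $\epsilon_0$, and this ratio is recommended as the rule for choosing $w$. However, it is a ratio of two upper bounds, and neither survives the removal of the noise. The rule can also fail. If some model makes no errors, WERM returns the same model for every $w\in(0,1)$, and both datasets leak equally.

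*How much privacy does the weight provide when no noise is added?*

**Contributions.** We answer this question for the 0-1 loss and classes of VC dimension $d$. Theorem 3.2 compares the leakage of the two datasets for each individual distribution. Theorem 3.3 shows that the worst-case membership advantage on the training data is, up to logarithms,

$$\frac{1-w}{N_T}\sqrt{dN_{\rm eff}}\;+\;\frac{d}{\sqrt{N_TN_R}}\;+\;\mathbf 1\{w<w^*\}\frac{d}{N_T},\qquad w^*=\frac{N_R}{N_T+N_R}.\tag{2}$$

The first term is (1) with $\epsilon_0=\sqrt{dN_{\rm eff}}$. The other two have no counterpart in (1). The main technical step bounds, at every resolution, the information carried by a near-minimizer of the empirical risk (Lemma 3).

Section 2 gives the setting and earlier work. Section 3 states the results, Section 4 discusses their use, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background

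### 2.1 Machine Learning Notation

We identify a classifier with its error function $f$, where $f(z)=1$ if it misclassifies the record $z$ and $f(z)=0$ otherwise. The class $\mathcal F$ of error functions has VC dimension at most $d$. We take it to be finite, as any finite-precision model family is. No bound depends on its cardinality. Ties are broken by a fixed, arbitrary order on $\mathcal F$.

Records are drawn independently from a distribution $P$. For a sample $S$, write

$$Pf=\mathbb E f(z),\qquad S(f)=\sum_{z\in S}f(z),\qquad P_Sf=\frac{S(f)}{|S|},\qquad X_S(f)=|S|\,Pf-S(f).$$

The training and reference datasets are $T$ and $R$. We abbreviate $m=N_T$, $n=N_R$, $N=m+n$ and $L=\log(eN)$, and assume $1\le d\le\min(m,n)$. For $w\in(0,1)$, WERM returns the first minimizer $\hat f$ of

$$\lambda\,T(f)+R(f),\qquad \lambda=\frac{(1-w)/m}{w/n}.$$

Thus $\lambda$ is the ratio $\epsilon_T/\epsilon_R$ in (1), and $\lambda>1$ exactly when $w<w^*$. The letter $C$ denotes absolute constants, which $\lesssim$ and $\asymp$ hide.

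### 2.2 Membership Inference Attacks

The *gap attack* [2] declares a record a member when it is classified correctly. Its accuracy on training data is $(1+g_T)/2$, where $g_T=\mathbb E X_T(\hat f)/m$ is the expected generalization gap. Define $g_R$ in the same way.

Our threat model allows a much stronger adversary. Fix one position in $T$ and two independent candidate records, one of which is chosen at random to fill it. The adversary sees the model, $P$, both candidates, and all other records of $T$ and $R$. It must say which candidate was used. Its best accuracy is $(1+\mathrm{Adv}_T)/2$, where

$$\mathrm{Adv}_T=\Pr(\text{the two candidates lead to different models}).$$

This bounds every black-box or white-box attack on a random record, even when the reference data are published. Define $\mathrm{Adv}_R$ likewise.

### 2.3 Existing Guarantees

Guarantees for unequal privacy levels rely on randomized training [1, 3, 4]. Block et al. [5] stabilize empirical risk minimization (ERM) by adding a Gaussian process built from public data.

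For unweighted ERM without noise, the link between stability and generalization is classical [6, 7]. Rubinstein and Simma [8] study its rate when there are several risk minimizers. Caponnetto and Rakhlin [9] show that, over Donsker classes, the set of $o(n^{-1/2})$-minimizers shrinks in diameter. Byrd and Lipton [10] observe that importance weights lose their effect on separable data.

The best earlier bound we know for noise-free WERM is $g_T\lesssim\sqrt{d/N_T}$, from uniform convergence. It does not depend on $w$, so it cannot show that the defense does anything.

## 3 WERM Without Noise

### 3.1 Motivation

WERM was derived in [1] by constraining the generalization gap on each dataset. A small gap does not imply privacy for general learners. For exact minimizers it does, by a standard exchange argument from stability theory [6, 7].

**Proposition 3.1 (Gap Attack).** $g_T\le \mathrm{Adv}_T\le 2g_T$ *and* $g_R\le \mathrm{Adv}_R\le 2g_R$.

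It therefore suffices to understand how the weight divides the generalization gap between the datasets.

### 3.2 WERM's Relative Privacy

Exchanging the datasets replaces $\lambda$ by $1/\lambda$. The assumption below can therefore always be arranged by renaming them.

**Theorem 3.2 (Relative Leakage).** *Suppose $\lambda^2N_T\le N_R$. For every $\mathcal F$ and $P$, the following hold.*

*(a) For every $\eta\in(0,1]$,*

$$|g_T-\lambda g_R|\le \eta\,\lambda g_R+\frac{C\,dL}{\eta^2\min(1,\lambda)\,N_T}.$$

*(b) If $\lambda\le1$, then*

$$g_T\le CL^2\,\lambda g_R+\frac{CL^3\,d}{\sqrt{N_TN_R}}.$$

Part (a) justifies the configuration rule of [1]. For fixed $\lambda$ and datasets of comparable size, $g_T/g_R\to\lambda$ whenever $g_R\gg dL/N$. No smoothness or margin condition is needed. The threshold is right up to the logarithm, since realizable problems can have $g_T=g_R\asymp d/N$ for every $w$.

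The error in (a) diverges as $\lambda\to0$, which is the regime of strong protection. Part (b) covers this regime with an additive term that does not depend on $\lambda$.

### 3.3 WERM's Worst-Case Privacy

Let $\mathrm{Adv}_T^*$ be the supremum of $\mathrm{Adv}_T$ over all distributions and all classes of VC dimension at most $d$. Let $\Gamma$ denote the sum (2).

**Theorem 3.3 (Worst-Case Leakage).** *For every $w\in(0,1)$ and $N_T,N_R\ge d$,*

$$\Gamma\lesssim \mathrm{Adv}_T^*\lesssim L^3\,\Gamma .$$

*The lower bound is achieved by the gap attack under any tie-breaking rule. The result for reference data follows by symmetry.*

The second term of $\Gamma$ comes from ties. An arbitrarily light dataset still chooses among the models that are tied on the heavy one. The upper bound shows that no class has enough ties or near-ties to do substantially worse.

The third term comes from competition for capacity. A class that can memorize $d$ arbitrary records spends all of this capacity on the heavier dataset, however slight the difference in weight.

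### 3.4 Theoretical Utility-Privacy Tradeoff

The expected excess risk of WERM is $O(\sqrt{d/N_{\rm eff}})$, by fact (V1) in the appendix. The experiments of [1] use $N_T=N_R=n$, where this is $O(\sqrt{d/n})$ for every $w$. Table 1 gives the corresponding leakage.

*Table 1: Worst-case advantage for equal dataset sizes, up to logarithms.*

| Training weight | Training data | Reference data |
|---|---|---|
| $\sqrt{d/n}\le 1-w\le 1/2$ | $(1-w)\sqrt{d/n}$ | $\sqrt{d/n}$ |
| $0<1-w\le\sqrt{d/n}$ | $d/n$ | $\sqrt{d/n}$ |
| $1-w=0$ | $0$ | $\sqrt{d/n}$ |

A positive weight can thus reduce the worst-case training advantage from $\sqrt{d/n}$ to its square, and no further.

## 4 Discussion

### 4.1 Selection of the Weight

Theorem 3.3 places two limits on the configuration rule. First, reducing $\lambda$ below $\sqrt{d/N_T}$ improves worst-case privacy by at most logarithmic factors. Second, the point of equal privacy is unstable when the dataset sizes differ greatly. If $N_T=d\ll N_R$, the training advantage is $O(\sqrt{d/N_R})$ at $w=w^*$. For every $w<w^*$, its worst case is bounded below by a constant.

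### 4.2 Comparison with Subsampling

Both effects can be avoided by using subsampling, as is done in personalized differential privacy [3, 4]. By symmetry, assume $w\ge w^*$. Then $n/w\le N_{\rm eff}\le \min(N,n/w^2)$.

Keep all reference records and a random set of $\lfloor N_{\rm eff}-n\rfloor\le2(1-w)N_{\rm eff}$ training records, and run unweighted ERM. By (V1) and Proposition 3.1, the excess risk and the advantage on each retained record are $O(\sqrt{d/N_{\rm eff}})$. Hence

$$\mathrm{Adv}_T\lesssim\frac{1-w}{N_T}\sqrt{dN_{\rm eff}},\qquad \mathrm{Adv}_R\lesssim\frac{w}{N_R}\sqrt{dN_{\rm eff}}.$$

Subsampling therefore has WERM's utility guarantee and only the first term of (2).

## 5 Conclusion and Future Work

Without noise, WERM divides leakage in proportion to its weights, down to a floor that we determined up to logarithms. Our results concern exact minimization of the 0-1 loss, with leakage averaged over records. They do not give differential privacy, and they do not cover the early-stopped neural networks evaluated in [1]. Extending them to that setting and finding the exact logarithmic factors remain open.

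## A Theoretical Analysis

### A.1 Tools

Merge points that no $f\in\mathcal F$ distinguishes and discard null sets. Then $H=L^2(P)$ is finite-dimensional, and $\|f-f'\|^2=P|f-f'|$ on $\mathcal F$. For weights $a$ and independent records $z_i$, put $X_a(f)=\sum_i a_i(Pf-f(z_i))$. We use three standard facts [11, 12].

* **(V1)** $\mathbb E\max_f|X_a(f)|\lesssim\sqrt d\,\|a\|_2$. With probability at least $1-N^{-3}$, $\max_f|X_a(f)|\lesssim\sqrt{dL}\,\|a\|_2$.
* **(V2)** There are $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|\lesssim dL$ and a map $f\mapsto\bar f\in\mathcal N$ with $P|f-\bar f|\le1/N$.
* **(V3)** Let $|S|=s\le N$. Let $h$ be a fixed Boolean combination of at most three random members of $\mathcal F$, which may depend on $S$. The relative deviation inequalities give $\mathbb E|Ph-P_Sh|\lesssim\sqrt{\mathbb E[Ph]\,dL/s}+dL/s$. In particular, each of $\mathbb EPh$ and $\mathbb EP_Sh$ is at most twice the other plus $CdL/s$.

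We also use the following observation.

* **(Switch)** As the weight of one record $z$ increases, the first minimizer changes at most once. If it changes, $f(z)$ goes from $1$ to $0$.

Indeed, that weight does not affect the ranking within $\{f:f(z)=0\}$ or within $\{f:f(z)=1\}$.

**Gaussian observations.** These are used only in the analysis. Let $W_t$ be a standard Brownian motion in $H$, independent of everything else, and put $Y_t(f)=t\bar f+W_t$. Let $\pi(y)$ be a point of $\mathcal N$ nearest to $y/t$, and write $\pi[f]=\pi(Y_t(f))$. For $0<t\le2N$, with probability at least $1-N^{-3}$,

$$P|f-\pi[f]|\le p_t:=\min(1,CdL/t)\quad\text{for all }f\in\mathcal F.\tag{3}$$

To see this, note that $t\|\pi[f]-\bar f\|^2\le2\langle W_t,\pi[f]-\bar f\rangle\lesssim\sqrt{tdL}\,\|\pi[f]-\bar f\|$, by a union bound over pairs in $\mathcal N$.

For a random $F\in\mathcal F$ defined jointly with a sample $S$, write $Y_t=Y_t(F)$ and

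$$I_F(t)=I(F;Y_t\mid S),\qquad u_t=\mathbb E[F\mid S,Y_t],\qquad \mathrm{mse}_F(t)=\mathbb E\|F-u_t\|^2.$$

Define $\bar u_t$ and $\overline{\mathrm{mse}}_F$ by estimating $\bar F$ instead of $F$. The square roots of the two errors differ by at most $N^{-1/2}$. Since $Y_t$ is sufficient for the path up to time $t$, both $u_t$ and $\bar u_t$ are martingales.

The I-MMSE identity [13] states that $I_F(t)=\frac12\int_0^t\overline{\mathrm{mse}}_F(r)\,dr$. The integrand is nonincreasing, so together with (V2) we have

$$I_F(t)\lesssim dL,\qquad \overline{\mathrm{mse}}_F(t)\le \frac{2I_F(t)}t,\qquad \mathrm{mse}_F(t)\le\frac{4I_F(t)}t+\frac2N.\tag{4}$$

A *posterior draw* $F'$ is a fresh sample from the law of $F$ given $(S,Y_t)$. It satisfies $\mathbb EP|F-F'|=2\,\mathrm{mse}_F(t)$.

### A.2 Proof of Proposition 3.1

Let $f,f'$ be the models obtained from the candidates $z,z'$, and put

$$\delta=f(z')-f(z)+f'(z)-f'(z').$$

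Then $\mathbb E\delta=2g_T$, and $\delta=0$ when $f=f'$. Suppose $f\ne f'$. Adding the two optimality inequalities gives $\delta\ge0$. Equality would make $f$ and $f'$ tie in both objectives, which contradicts the fixed tie-breaking order. Hence $\delta\in\{1,2\}$, and the claim follows. The proof for $R$ is the same. ∎

### A.3 Proof of Theorem 3.2(a)

The following comparison is proved in Section A.3.1.

**Lemma 1.** *Let $a,a'$ have entries in $[0,A]$, and let $O:\mathcal F\to\mathbb R$ be fixed. Let $F$ minimize $O-X_a$, let $Y$ be obtained from $F$ through any channel, and put $u=\mathbb E[F\mid Y]$. If*

$$\sum_i(a_i'^2-a_i^2)_+\le e^{-8A/\tau}\sum_i(a_i^2-a_i'^2)_+,\tag{5}$$

*then $\mathbb EX_{a'}(u)\le\mathbb EX_a(F)+\tau I(F;Y)$.*

Let $a$ equal $\lambda$ on $T$ and $1$ on $R$. Take $O(f)=(n+\lambda m)Pf$, $F=\hat f$, $Y=\bar F$ and $A=2\max(1,\lambda)$. Put $\rho=\lambda^2m/n\le1$. For $\eta\le1/3$, consider the two choices

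$$a'=\lambda(1\pm\eta)\ \text{ on }T,\qquad a'=1\mp\eta(1\pm3\eta)\rho\ \text{ on }R.$$

For the upper and lower signs respectively, the ratio of the left sum in (5) to the right sum is at most

$$\frac{1+\eta/2}{(1+3\eta)(1-\eta)}\qquad\text{and}\qquad\frac{(1-3\eta)(1+\eta/2)}{1-\eta/2}.$$

Both are at most $1-\eta/3$, so (5) holds with $\tau=24A/\eta$.

By (V2), $I(F;Y)\lesssim dL$. The function $u$ is an average of members of $\mathcal F$ within $2/N$ of $F$ in $L^1(P)$. So (V3) gives $\mathbb EX_{a'}(F-u)\lesssim AdL$. Lemma 1 now yields

$$\pm\eta\lambda m\,[\,g_T-(1\pm3\eta)\lambda g_R\,]=\mathbb E(X_{a'}-X_a)(\hat f)\lesssim AdL/\eta.$$

Divide by $\eta\lambda m$ and replace $\eta$ by $\eta/3$. ∎

#### A.3.1 Proof of Lemma 1

We interpolate a free energy, as in universality proofs for spin glasses [14], but keep the errors multiplicative. Let $Q$ be the law of $Y$, let $\psi(y)=\mathbb E[O(F)\mid Y=y]$, and define

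$$\Psi(b)=\tau\,\mathbb E\log\int\exp\big([X_b(u(y))-\psi(y)]/\tau\big)\,dQ(y).$$

The term in square brackets is an average of values of $X_b-O$. Hence $\Psi(a)\le\mathbb E[X_a(F)-O(F)]$. The Donsker–Varadhan inequality and data processing give

$$\Psi(a')\ge\mathbb E[X_{a'}(u)-O(F)]-\tau I(F;Y).$$

It remains to show that $\Psi(a')\le\Psi(a)$.

Put $\xi_z(y)=Pu(y)-u(y)(z)\in[-1,1]$. Let $\mathrm{Var}_b$ denote variance in $y$ under the Gibbs measure that defines $\Psi(b)$. Then $\partial_i\Psi=0$ at $b_i=0$, because $\xi_{z_i}$ is centered and independent of that measure. Also $\partial_i^2\Psi=\tau^{-1}\mathbb E\,\mathrm{Var}_b(\xi_{z_i})$.

Changing $b_i$ within $[0,A]$ changes the Gibbs density, and hence every variance, by a factor of at most $e^{2A/\tau}$. At $b_i=0$, replacing $z_i$ in $\xi_{z_i}$ by a fresh record $z$ leaves the expected variance unchanged. With $V(b)=\mathbb E\,\mathrm{Var}_b(\xi_z)$, integration in $b_i$ therefore gives

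$$e^{-4A/\tau}\,b_iV(b)/\tau\le\partial_i\Psi(b)\le e^{4A/\tau}\,b_iV(b)/\tau.$$

Along the path $b_i^2=(1-s)a_i^2+sa_i'^2$, it follows that

$$\frac{d\Psi}{ds}\le\frac{V(b)}{2\tau}\Big[e^{4A/\tau}\sum_i(a_i'^2-a_i^2)_+-e^{-4A/\tau}\sum_i(a_i^2-a_i'^2)_+\Big]\le0.\qquad∎$$

### A.4 Proof of Theorem 3.2(b)

If $n<4$, the claim follows from $g_T\lesssim\sqrt{d/m}$. Assume $n\ge4$. We need two lemmas, proved in Sections A.4.1 and A.4.2. The first says that a record rarely changes the minimizer at a point where a coarse description of the minimizer is wrong.

**Lemma 2.** *Let $n/4\le|S|\le n$ and $\mu\ge0$, and let $z$ be a further record. Let $G:\mathcal F\to\mathbb R$ be independent of $(S,z)$, with $\mathbb E\max|G|\lesssim\sqrt{dn}$. For $j=0,1$, let $F_j$ be the first minimizer of $S(f)+jf(z)+\mu Pf+G(f)$. Then $\Pr(F_0\ne F_1)\lesssim\sqrt{d/n}$. Moreover, for $0<t\le2n$ and $j=0,1$,*

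$$\Pr\big(F_0\ne F_1,\ \pi[F_j](z)\ne F_j(z)\big)\lesssim dL/\sqrt{tn}.$$

The second says that a sample nearly determines the coarse features of all its near-minimizers.

**Lemma 3.** *Let $n/2\le|S|\le n$, $\mu\ge0$ and $O(f)=S(f)+\mu Pf$. For every random $F\in\mathcal F$ and every $t\ge1$,*

$$I_F(t)\le2L\,\mathbb E[O(F)-\min O]+CdL^2\sqrt{t/n}.$$

Put $k=\lceil K^2L^2\lambda^2m\rceil$, where the absolute constant $K\ge1$ is chosen at the end.

**Two easy cases.** If $k>n/2$, then $\lambda m\ge\sqrt{mn}/(2KL)$, and part (a) with $\eta=1$ gives the claim.

If $k>m$, then $\lambda>1/(KL)$, so it suffices to show $g_T\le g_R$. For $\lambda=1$ this holds by symmetry. For $\lambda<1$, swap a record $z\in T$ with a record $z'\in R$, and call the new model $f'$. The two optimality inequalities give $f'(z)-f'(z')\le\hat f(z)-\hat f(z')$. In expectation this reads $g_T-g_R\le g_R-g_T$.

**Setup.** Now assume $k\le\min(m,n/2)$. Split $R$ into a block $B$ of size $k$ and a remainder $S$. Put

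$$O(f)=S(f)+(k+\lambda m)Pf,\qquad X=X_B+\lambda X_T,\qquad M=\mathbb EX(\hat f)=kg_R+\lambda mg_T.$$

Then $\hat f$ minimizes $O-X$. The first minimizer of $O$ is independent of the centered process $X$, so $\mathbb E[O(\hat f)-\min O]\le M$. Lemma 3 gives

$$I_{\hat f}(t)\lesssim LM+dL^2\sqrt{t/n}.\tag{6}$$

We will show, with an absolute constant $C_0$ that does not depend on $K$, that

$$mg_T=\mathbb EX_T(\hat f)\le C_0\big(L\sqrt{m/k}\,M+dL^3\sqrt{m/n}\big).\tag{7}$$

We chain mutual information [15, 16] along posterior means, as in [17]. Let $u_r$ be the posterior mean of $\hat f$. Choose $t=2^Jk$ with $\min(m,n)\le t<2\min(m,n)$, and write

$$\hat f=u_k+\sum_{j<J}(u_{2^{j+1}k}-u_{2^jk})+(\hat f-u_t).$$

**The first term.** Apply Lemma 1 conditionally on $S$, with $Y=Y_k$. Let $a'$ equal $0$ on $B$ and $\frac12\sqrt{k/m}$ on $T$. The left sum in (5) is at most $k/4$ and the right sum is at least $k$. So we may take $A=1$ and $\tau=8$, which gives

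$$\mathbb EX_T(u_k)\le2\sqrt{m/k}\,\big(M+8I_{\hat f}(k)\big).$$

By (6), this is within the bound (7).

**The middle terms.** For a fixed function $\phi$ with $|\phi|\le1$ and $0<\theta\le1$, we have $\log\mathbb Ee^{\theta X_T(\phi)}\le\theta^2m\|\phi\|^2$. Now let $\phi$ depend on $S$, on the observation path up to time $r$, and on independent coins. The Donsker–Varadhan inequality and data processing give

$$\mathbb EX_T(\phi)\le I_{\hat f}(r)/\theta+\theta m\,\mathbb E\|\phi\|^2.\tag{8}$$

For $r=2^jk$ with $j<J$, apply this at time $2r$, with $\phi=u_{2r}-u_r$ and $\theta=\sqrt{r/m}$. Since $\mathbb E\|\phi\|^2\le\mathrm{mse}_{\hat f}(r)$, equations (4) and (6) give

$$\mathbb EX_T(u_{2r}-u_r)\lesssim L\sqrt{m/r}\,M+dL^2\sqrt{m/n}.$$

The first parts form a geometric series and $J\lesssim L$. So the sum is within (7).

**The last term, when $m\ge n$.** Here $\mathrm{mse}_{\hat f}(t)\lesssim dL/n$ by (4). For a posterior draw $F'$, apply (V3) to the positive and negative parts of $\hat f-F'$. This gives

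$$\mathbb EX_T(\hat f-u_t)=\mathbb EX_T(\hat f-F')\lesssim dL\sqrt{m/n}.$$

**The last term, when $m<n$.** Now $m\le t<2m$. Put $\varepsilon=LM/m+dL^2/\sqrt{mn}$. We must show $\mathbb EX_T(\hat f-u_t)\lesssim m\varepsilon$. To do so, we build a predictor of $\hat f$ that is accurate both on fresh records and on training records.

Fix $z\in T$. Let $F_0,F_1$ be the models obtained when its weight is changed to $0$ or $1$. By (Switch), $\hat f\in\{F_0,F_1\}$. Put $X^-=X_B+\lambda X_{T\setminus z}$, whose squared weights sum to at most $2k$. By (V1), Lemma 2 applies with $G=-X^-$ and $\mu=k+\lambda(m-1)$.

Each $F_j$ minimizes $O_j-X^-$, where $O_j(f)=S(f)+jf(z)+\mu Pf$. As in the setup, and then by (V1) and Lemma 2,

$$\begin{aligned}\mathbb E[O_j(F_j)-\min O_j]\le\mathbb EX^-(F_j)&\le\mathbb EX^-(\hat f)+2\,\mathbb E\big[\max|X^-|;F_0\ne F_1\big]\\&\le M+Cd\sqrt{Lk/n}.\end{aligned}$$

Here we used $\mathbb EX^-(\hat f)=M-\lambda g_T\le M$. Apply Lemma 3 and (4), conditioning on $S$ for $F_0$ and on $S+z$ for $F_1$. We obtain $\mathrm{mse}_{F_j}(t)\lesssim\varepsilon$.

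Given $S$ and an observation $y$, define three binary functions using independent coins.

* $c_0$ is drawn from the law of $F_0$ given $S$ and $Y_t(F_0)=y$. It is replaced by $\pi(y)$ if $P|c_0-\pi(y)|>p_t$.
* $c_1(x)$ is the value at $x$ of a draw from the law of $F_1$ given $S$, $z=x$ and $Y_t(F_1)=y$.
* $c$ is the pointwise majority of $c_0$, $c_1$ and $\pi(y)$. In particular, $P|c-\pi(y)|\le p_t$.

Write $c[f]$ and $c_j[f]$ for these functions at $y=Y_t(f)$, with the same coins for every $f$. Then

$$\Pr\big(c_j[F_j](z)\ne F_j(z)\big)\lesssim\varepsilon,\qquad j=0,1.$$

For $j=0$, this holds because $z$ is fresh and, by (3), the replacement has probability at most $N^{-3}$. For $j=1$, exchangeability of $S+z$ shows that the probability equals $\mathbb EP_{S+z}|F_1-F_1'|$ for a posterior draw $F_1'$, and (V3) applies.

Suppose that $c[F_j](z)\ne F_j(z)$, so that two of the three votes are wrong. If $F_0=F_1$, then $c_0[F_0]$ or $c_1[F_1]$ is wrong at $z$. If $F_0\ne F_1$, then $c_j[F_j]$ or $\pi[F_j]$ is wrong at $z$, and Lemma 2 bounds the latter event. Hence $\Pr(c[F_j](z)\ne F_j(z))\lesssim\varepsilon$ for both $j$.

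Since $\hat f\in\{F_0,F_1\}$, we get $\mathbb E|\hat f-c[\hat f]|(z)\lesssim\varepsilon$. Since $z$ is independent of $(F_0,c[F_0])$, we also get $\mathbb EP|F_0-c[F_0]|\lesssim\varepsilon$. By (3) and $p_t\le\sqrt{p_t}$,

$$\mathbb EP|\hat f-c[\hat f]|\le\mathbb EP|F_0-c[F_0]|+2p_t\Pr(F_0\ne F_1)+N^{-3}\lesssim\varepsilon.$$

The function $c[\hat f]$ depends on $T$ only through $\hat f$. Exchangeability of $T$ therefore gives $\mathbb EX_T(\hat f-c[\hat f])\lesssim m\varepsilon$. Finally, (8) with $\theta=1$ and Jensen's inequality give

$$\mathbb EX_T(c[\hat f]-u_t)\le I_{\hat f}(t)+m\,\mathbb E\|c[\hat f]-\hat f\|^2\lesssim m\varepsilon.$$

This completes the proof of (7).

**Conclusion.** Substituting the value of $M$ into (7) gives

$$g_T\le C_0L\sqrt{k/m}\,g_R+\frac{C_0}{K}\,g_T+\frac{C_0dL^3}{\sqrt{mn}}.$$

Take $K=\max(1,2C_0)$ and absorb the middle term. The claim follows from $\sqrt{k/m}\le KL\lambda+m^{-1/2}$ and $g_R\lesssim\sqrt{d/n}$. ∎

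#### A.4.1 Proof of Lemma 2

The function $F_0$ minimizes $(|S|+\mu)Pf-X_S(f)+G(f)$. So (V1) gives $\mathbb EPF_0-\min_fPf\lesssim\sqrt{d/n}$. By (Switch), exchangeability and (V1) again,

$$\Pr(F_0\ne F_1)=\mathbb E[F_0(z)-F_1(z)]=\mathbb EPF_0-\mathbb EP_{S+z}F_1\lesssim\sqrt{d/n}.$$

Put $v_j=F_j-\pi[F_j]$. If $F_0=F_1$, then $v_0=v_1$. Otherwise $F_0(z)=1$ and $F_1(z)=0$, so $v_0(z)\ge0\ge v_1(z)$. The two probabilities in the lemma therefore sum to

$$\mathbb E[v_0(z)-v_1(z)]=\mathbb E[Pv_0-Pv_1]+\mathbb E(P-P_{S+z})v_1.$$

By (3), the first term is at most $2p_t\Pr(F_0\ne F_1)+2N^{-3}$. By (3) and (V3), the second is $\lesssim\sqrt{p_tdL/n}+dL/n$. Both are $\lesssim dL/\sqrt{tn}$, since $p_t\le\sqrt{p_t}$ and $t\le2n$. ∎

#### A.4.2 Proof of Lemma 3

We reduce to one auxiliary model $F^*$, show that Lemma 2 applies to it, and then bound its information at every resolution.

**Step 1: the auxiliary model.** Fix $t$ and put $\beta=2L$. Let $\gamma$ be the law of $W_t$. For $v\in H$, the density of $tv+W_t$ with respect to $\gamma$ is $\kappa_v(y)=\exp(\langle y,v\rangle-t\|v\|^2/2)$. Define

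$$q_S(y)=\frac1{Z_S}\max_f\ \kappa_{\bar f}(y)e^{-\beta O(f)},$$

where $Z_S$ makes $q_S$ a density with respect to $\gamma$. This is a penalized form of Shtarkov's normalized maximum likelihood [18].

Draw $y^*$ from $q_S$, and let $F^*$ be the first maximizer at $y^*$. Put $\Lambda=\mathbb E[\log Z_S+\beta\min O]$. Mutual information is at most the average divergence to any reference law, so

$$I_F(t)\le\mathbb E\log\frac{\kappa_{\bar F}(Y_t)}{q_S(Y_t)}\le\beta\,\mathbb E[O(F)-\min O]+\Lambda.$$

It remains to prove $\Lambda\lesssim dL^2\sqrt{t/n}$. By the definition of $F^*$,

$$\Lambda\le\mathbb E[\log Z_S+\beta O(F^*)]=\mathbb E\log\frac{\kappa_{\bar F^*}(y^*)}{q_S(y^*)}.\tag{9}$$

**Step 2: $F^*$ is a perturbed minimizer.** We use the Poisson representation of [20]. Let $(y_i,\zeta_i)$ be an independent Poisson process on $H\times(0,\infty)$ with intensity $\gamma\otimes\mathrm{Leb}$. For a positive integrable $h$, the minimum of $\zeta_i/h(y_i)$ is exponential with rate $\int h\,d\gamma$. It is attained at a unique point, whose location has density proportional to $h$. Put

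$$G(f)=\beta^{-1}\log\min_i\ \zeta_i/\kappa_{\bar f}(y_i).$$

Exchanging the minima over $i$ and $f$ shows that the first minimizer of $O+G$ has the law of $F^*$ given $S$. Call this law $\nu_S$. The values of $\beta G$ are the logarithms of at most $|\mathcal N|$ standard exponential variables. Hence $\mathbb E\max|G|\lesssim dL/\beta\lesssim\sqrt{dn}$, and Lemma 2 applies.

**Step 3: a dichotomy.** The number $Z_S\nu_S(f)$ is the integral of $\kappa_{\bar f}e^{-\beta O(f)}$ over the region where $f$ is the first maximizer. Add a record $z$ to $S$. If $f(z)=1$, this region shrinks and the integrand is multiplied by $e^{-\beta}$. If $f'(z)=0$, the region of $f'$ grows and its integrand is unchanged. Therefore

$$\nu_{S+z}(f)\,\nu_S(f')\le e^{-\beta}\,\nu_S(f)\,\nu_{S+z}(f').$$

Sum over all such pairs and use $e^{-\beta}\le N^{-2}$. For every $(S,z)$, we find that

$$\nu_S\{f:f(z)=0\}\le1/N\qquad\text{or}\qquad\nu_{S+z}\{f:f(z)=1\}\le1/N.\tag{10}$$

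**Step 4: the information in $F^*$.** Observe $F^*$ at a level $0<r\le n$. Let $F'$ be a posterior draw, and let $\pi=\pi[F^*]$ at this level. The pair $(F^*,F')$ is exchangeable given $(S,Y_r)$. Hence

$$\mathrm{mse}_{F^*}(r)=\mathbb EP\{F^*=1,F'=0,\pi=0\}+\mathbb EP\{F^*=0,F'=1,\pi=1\}.$$

Evaluate the first event at a fresh record $z$, and realize $F^*$ as $F_0$ in Lemma 2. Under the first alternative of (10), $F'(z)=0$ has probability at most $1/N$. Under the second, $F_1(z)=0$ except with probability $1/N$. The event then implies $F_0\ne F_1$ and $\pi(z)\ne F_0(z)$. So the first term is $\lesssim dL/\sqrt{rn}$.

For the second event, (V3) lets us replace $P$ by $P_S$, at the cost of a factor $2$ and an additive $CdL/n$. By exchangeability, evaluate it at the last record $z$ of $S=S^-+z$. Realize $F^*$ as $F_1$ in Lemma 2 for the sample $S^-$, and apply (10) to $(S^-,z)$. Under the second alternative, $F'(z)=1$ has probability at most $1/N$. Under the first, $F_0(z)=1$ except with probability $1/N$. The event then implies $F_0\ne F_1$ and $\pi(z)\ne F_1(z)$.

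Thus $\mathrm{mse}_{F^*}(r)\lesssim dL/\sqrt{rn}$, and the same bound holds for $\overline{\mathrm{mse}}_{F^*}(r)$. The I-MMSE identity and (4) give, for all $r>0$,

$$I_{F^*}(r)\lesssim dL\min\big(1,\sqrt{r/n}\big).\tag{11}$$

**Step 5: bounding $\Lambda$.** We split (9) into a coarse information term and a local Gaussian term, in the spirit of [19]. Let $(Y_r)$ be the observation path of $F^*$, with $W$ independent of $(S,y^*)$. Let $\bar u_r=\mathbb E[\bar F^*\mid S,Y_r]$.

Let $D$ be the expected relative entropy of the law of $y^*$ given $(S,Y_t)$, with respect to $\kappa_{\bar u_t}\gamma$. By the chain rule,

$$D=I(y^*;Y_t\mid S)+\mathbb E\log\frac{q_S(y^*)}{\kappa_{\bar u_t}(y^*)}<\infty.$$

Also $\log(\kappa_v/\kappa_{v'})(y)=\langle y-tv',v-v'\rangle-t\|v-v'\|^2/2$. So (9) and data processing give

$$\Lambda\le I_{F^*}(t)-D+\mathbb E\langle y^*-t\bar u_t,\ \bar F^*-\bar u_t\rangle.\tag{12}$$

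Put $r_j=2^jt$ and $h_j=\bar u_{2r_j}-\bar u_{r_j}$. Then $\bar F^*-\bar u_t=\sum_{j\ge0}h_j$ in mean square, and $\mathbb E\|h_j\|^2\le2I_{F^*}(r_j)/r_j$ by (4).

Condition on $S$ and the path up to time $2r_j$. The law of $y^*$ then has expected relative entropy at most $D+I_{F^*}(2r_j)$ with respect to $\kappa_{\bar u_t}\gamma$. This reference law is Gaussian with mean $t\bar u_t$ and covariance $t\,\mathrm{Id}$. For every $\theta_j>0$, the Donsker–Varadhan inequality therefore gives

$$\mathbb E\langle y^*-t\bar u_t,h_j\rangle\le\theta_j\big(D+I_{F^*}(2r_j)\big)+\frac{t}{2\theta_j}\,\mathbb E\|h_j\|^2.$$

Choose $\theta_j=2^{-j/2}/4$. These sum to less than $1$, so the term $-D$ in (12) absorbs all the multiples of $D$. By (11) and $t\ge1$,

$$\Lambda\lesssim\sum_{j\ge0}2^{-j/2}I_{F^*}(2^{j+1}t)\lesssim dL\sum_{j\ge0}\min\big(2^{-j/2},\sqrt{t/n}\big)\lesssim dL^2\sqrt{t/n}.\qquad∎$$

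### A.5 Proof of Theorem 3.3

By Proposition 3.1, it suffices to bound $g_T$. The first term of $\Gamma$ is

$$\frac{\lambda\sqrt d}{\sqrt{n+\lambda^2m}}\asymp\min\big(\sqrt{d/m},\ \lambda\sqrt{d/n}\big).$$

**Upper bound.** By (V1), $g_T\lesssim\sqrt{d/m}$ and $g_R\lesssim\sqrt{d/n}$. The first inequality settles the case $\lambda^2m>n$. Otherwise, apply Theorem 3.2(a) with $\eta=1$ if $\lambda>1$, and Theorem 3.2(b) if $\lambda\le1$.

**Lower bound, first two terms.** Let the input be $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,d\}$. Let the label be an independent uniform sign. Take all sign-valued classifiers $h$ with $h(0)=1$.

For an input $x$, let $U_x$ and $V_x$ be the sums of its labels in $T$ and $R$. Then $mg_T=\frac12\sum_{x\ge1}\mathbb E[h(x)U_x]$. For $x\ge1$, WERM sets $h(x)=\mathrm{sign}(V_x+\lambda U_x)$ whenever the argument is nonzero.

Fix $x\ge1$ and drop the subscript. The variables $U$ and $V$ are independent and symmetric. Given $|U|$ and $|V|$ with $|V|\ge\lambda|U|>0$, their signs agree with probability $1/2$, and then $h(x)U=|U|$. This case therefore contributes a nonnegative amount, whatever the tie-breaking rule. Hence

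$$mg_T\ge\frac d2\,\mathbb E\big[\,|U|\,\mathbf 1\{|V|<\lambda|U|\}\big].\tag{13}$$

The variances are $\sigma_U^2=m/(2d)\ge1/2$ and $\sigma_V^2=n/(2d)$. Since $\mathbb EU^4\le5\sigma_U^4$, the Paley–Zygmund inequality gives $\Pr(|U|\ge\sigma_U/2)\gtrsim1$.

For $r>0$, put $j=\lceil r\rceil$ and $\phi(v)=(1-|v|/j)_+$. The function $\phi$ and the law of $V$ both have nonnegative Fourier transforms on $\mathbb Z$. So for every integer $i$,

$$\mathbb E\phi(V-ij)\le\mathbb E\phi(V)\le\Pr(|V|<r).$$

These translates of $\phi$ sum to $1$. Only $O(1+\sigma_V/j)$ of them meet $[-2\sigma_V,2\sigma_V]$, an interval of probability at least $3/4$. Thus $\Pr(|V|<r)\gtrsim\min(1,(1+r)/\sigma_V)$. Taking $r=\lambda\sigma_U/2$ in (13) gives

$$g_T\gtrsim\sqrt{d/m}\,\min\big(1,\ \sqrt{d/n}+\lambda\sqrt{m/n}\big).$$

Since $d\le n$, this is at least a constant times the sum of the first two terms of $\Gamma$.

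**Lower bound, third term.** Let $\lambda>1$. Take inputs uniform on $10N^2$ points, all with positive labels. Take the classifiers that are positive on exactly $d$ points. With probability at least $0.95$, all $N$ inputs are distinct. WERM then selects $d$ training inputs, because each outweighs any reference input. Hence

$$g_T\ge\frac{0.95\,d}{m}-\frac{d}{10N^2}\ge\frac d{2m}.$$

The larger of the two lower bounds is at least a constant times $\Gamma$. ∎
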